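# Factoring Smooth Equilibrium Resolvents and Strongly Monotone Mappings into 2d − 1 Convex Gradients in Dimension d ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge4$ and let $s>1$ be a noninteger. We prove that a strongly monotone mapping of $\mathbb R^d$ with derivative in the Hölder class $C_b^{s-1}$ coincides, on any bounded set, with a composition of $2d-1$ equally smooth gradients of strongly convex functions on the same space. In particular, on bounded sets, the resolvent of an unconstrained monotone equilibrium problem of this smoothness is given exactly by $2d-1$ successive convex minimizations, whatever its condition number. Conversely, if $N$ factors of this smoothness always suffice, then the projective space $\mathbb{RP}^{d-1}$ embeds in $\mathbb R^{N-1}$. For such factors, $2d-1$ is therefore optimal when $d-1$ is a power of two, and optimal up to an additive $O(\log d)$ in general. In an infinite-dimensional separable Hilbert space, no finite number of them suffices.

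## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $\Phi:C\times C\to\mathbb R$ a bifunction that is convex in its second variable and satisfies

$$\Phi(x,x)=0,\qquad \Phi(x,y)+\Phi(y,x)\le0. \tag{1.1}$$

The equilibrium problem [1] asks for $x\in C$ with $\Phi(x,y)\ge0$ for every $y\in C$. Many algorithms for it use the resolvent $T_r$, $r>0$, of Combettes and Hirstoaga [2], where $z=T_rx$ is the point of $C$ satisfying

$$\Phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

A mapping $S$ is a $\kappa$-strict pseudocontraction, $0\le\kappa<1$, exactly when $\kappa I+(1-\kappa)S$ is nonexpansive; see [3]. Given $\kappa_i$-strict pseudocontractions $S_i$, put $S_i'=\theta_iI+(1-\theta_i)S_i$ with $\theta_i\in[\kappa_i,1)$. For weights $t_i\in(0,1)$, the $W$-mappings of Shimoji and Takahashi [4] are

$$U_{n,n+1}=I,\qquad U_{n,i}=t_iS_i'U_{n,i+1}+(1-t_i)I,\qquad W_n=U_{n,1}. \tag{1.3}$$

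In 2012, Wang [5] combined these mappings in the viscosity scheme

$$\begin{aligned}K_n&=\alpha_nx_n+(1-\alpha_n)W_nP_C(I-\mu_nB)T_{\lambda_n}x_n,\\ x_{n+1}&=\varepsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)K_n.\end{aligned} \tag{1.4}$$

Here $f$ is a contraction, $A$ is a strongly positive bounded linear operator, $B$ is $\xi$-inverse strongly monotone, $0<\mu_n\le2\xi$, $\gamma>0$, and the other parameters lie in $(0,1)$.

A standard motivation for such schemes is that equilibrium problems contain convex minimization. Indeed, for $\Phi(x,y)=g(y)-g(x)$, the resolvent is a proximal mapping. By Moreau's theorem [6], the proximal mappings are exactly the nonexpansive gradients of convex functions. We study the converse question. Can the equilibrium step (1.2) be replaced by finitely many convex minimizations in the same variables, and how many are needed?

For linear mappings the answer is classical. In 1968, Ballantine [7] proved that every real matrix $M$ with positive determinant can be written as

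$$M=P_5P_4P_3P_2P_1 \tag{1.5}$$

with symmetric positive definite $P_j$. Phillips [8] showed that seven positive factors suffice for invertible operators on an infinite-dimensional complex Hilbert space. Thus the number of linear factors does not grow with the dimension.

For nonlinear mappings, the additive decomposition of Asplund [9] and the polar factorization of Brenier [10] each extract one convex gradient and leave a remainder of another kind. Recently, Goujon [11] and Murari, Furuya and Schönlieb [12] showed that nonexpansive mappings between Euclidean spaces can be approximated on compact sets by compositions of simple nonexpansive layers. These density theorems allow additional variables and an unbounded number of layers. We know of no earlier exact nonlinear version of (1.5) with a bounded number of factors in the original space.

In this paper we obtain one for strongly monotone mappings. Fix a noninteger $s>1$. Let $N(d,s)$ be the least $N$ such that every strongly monotone mapping of $\mathbb R^d$ with derivative in $C_b^{s-1}$ is, on each bounded set, a product of $N$ equally smooth gradients of strongly convex functions. For $d\ge4$ we prove that

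$$2d-6\lceil\log_2d\rceil\le N(d,s)\le2d-1,\qquad N(d,s)=2d-1\ \text{ if } d-1\text{ is a power of }2. \tag{1.6}$$

We apply this to (1.2), to (1.3) with $t_1<1/2$, and to (1.4) with $\beta_n>1/2$ and small $\varepsilon_n$, in each case for $C=\mathbb R^d$ and smooth data. We also determine which $C^s$ local diffeomorphisms of an open convex set are, on compact subsets and up to a positive scalar, finite products of proximal mappings.

The proofs use several known ideas. Triangular mappings appear as anisotropic limits of optimal transport maps in Carlier, Galichon and Santambrogio [13]. Our ellipticity comes from the complement property in phase retrieval, due to Balan, Casazza and Edidin [14]. We avoid a loss of derivatives by adapting Günther's device for isometric embeddings [15]. The passage from bilinear maps to projective spaces is due to Hopf [16]; Wang and Xu [17] used such obstructions in phase retrieval.

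## 2. Preliminaries

Throughout, $s>1$ is a noninteger, $m=\lfloor s\rfloor$, and a product of mappings means their composition. For a noninteger $r>0$, let $C_b^r$ be the space of scalar, vector or operator valued functions whose derivatives of orders $0,\dots,\lfloor r\rfloor$ are bounded, the last being Hölder continuous with exponent $r-\lfloor r\rfloor$. Its usual norm is written $\|\cdot\|_r$. Put

$$\mathcal C^s=\{F:H\to H:\ DF\in C_b^{s-1}\},\qquad \mathcal G^s=\{\nabla g\in\mathcal C^s:\ g\text{ is strongly convex}\}. \tag{2.1}$$

The class $\mathcal C^s$ is closed under sums and products. The class $\mathcal G^s$ is preserved by positive multiples and by $G\mapsto L^*\circ G\circ L$ for invertible linear $L$. A mapping $F$ is strongly monotone if $\langle Fx-Fy,x-y\rangle\ge c\|x-y\|^2$ for some $c>0$ and all $x,y$.

In Lemmas 2.1–2.5 the space is $\mathbb R^d$. The first lemma collects standard Hölder estimates and Hadamard's global inverse function theorem.

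**Lemma 2.1** (see [18, Chapter 16] for the estimates). *The norms $\|\cdot\|_r$ are submultiplicative up to a constant. If $r>1$ and $Y\in\mathcal C^r$, then $\|h\circ Y\|_r\le K\|h\|_r$, with $K$ depending only on $d$, $r$ and a bound for $\|DY\|_{r-1}$. If also $(DY)^{-1}$ exists and is bounded, then $Y$ is bijective and $Y^{-1}\in\mathcal C^r$, with bounds depending only on the same data and $\sup\|(DY)^{-1}\|$.*

Integrating $Dh$ along a segment gives, for $Y\in\mathcal C^s$ and $\|z\|_s,\|z'\|_s\le1$,

$$\|h\circ(Y+z)-h\circ(Y+z')\|_s\le K\|Dh\|_s\|z-z'\|_s. \tag{2.2}$$

**Lemma 2.2** (see [19, Chapter VI, §5.3]). *Let $k\in\{1,2\}$, and let $q(x,\xi)$ be a symbol of order $-k$, that is,*

$$\|\partial_x^\beta\partial_\xi^\gamma q(x,\xi)\|\le K_{\beta\gamma}(1+\|\xi\|)^{-k-|\gamma|}$$

*for all multi-indices. For noninteger $r>0$, the operator $q(x,D)$ maps $C_b^r$ into $C_b^{r+k}$, with norm controlled by finitely many $K_{\beta\gamma}$. In particular, $(1-\Delta)^{-1}:C_b^r\to C_b^{r+2}$ is bounded.*

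**Lemma 2.3.** *Let $A_1(x),\dots,A_N(x)$ be smooth $d\times d$ matrix functions, bounded together with all their derivatives, such that for some $c>0$,*

$$\sum_{j=1}^N\langle A_j(x)\xi,b\rangle^2\ge c\|\xi\|^2\|b\|^2,\quad\forall x,\xi,b. \tag{2.3}$$

*Then every vector field $g\in C_b^s$ can be written as*

$$g=\sum_{j=1}^NA_j\nabla\psi_j+h,\qquad \psi_j\in C_b^{s+1},\quad h\in C_b^{s+2}, \tag{2.4}$$

*where $g\mapsto(\psi,h)$ is linear and bounded. Its norm is controlled by $c$ and by bounds for finitely many derivatives of the $A_j$.*

*Proof.* The operator $L\psi=\sum A_j\nabla\psi_j$ has symbol $ia$, where $a=[A_1\xi,\dots,A_N\xi]$. By (2.3), $aa^T\ge c\|\xi\|^2I$. Hence $q=-ia^T(I+aa^T)^{-1}$ is a symbol of order $-1$. Since $q(x,-\xi)=\overline{q(x,\xi)}$, its operator preserves real functions. If $q_j$ are the rows of $q$, then $Lq(x,D)$ has symbol

$$I-(I+aa^T)^{-1}+\sum_jA_j\nabla_xq_j.$$

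Thus $Lq(x,D)=I-S$ with $S$ of order $-1$. Take $\psi=q(x,D)(I+S)g$ and $h=S^2g$, and apply Lemma 2.2. □

**Lemma 2.4.** *There is a bounded bilinear operator $\Gamma:C_b^s\times C_b^s\to C_b^s$ on vector fields such that $\Gamma(p,z)-(Dz)^Tp$ is always the gradient of a $C^1$ function.*

*Proof.* Put $\theta=(Dz)^Tp\in C_b^{s-1}$. By mollification, the identity

$$\partial_l\theta_i-\partial_i\theta_l=\langle\partial_iz,\partial_lp\rangle-\langle\partial_lz,\partial_ip\rangle=:\omega_{li}$$

holds in distributions, and $\omega_{li}\in C_b^{s-1}$. Define

$$\Gamma_i=(1-\Delta)^{-1}\theta_i-\sum_l\partial_l(1-\Delta)^{-1}\omega_{li}. \tag{2.5}$$

Lemma 2.2 gives $\|\Gamma\|_s\le K\|p\|_s\|z\|_s$. Since $\sum_l\partial_l\omega_{li}=\Delta\theta_i-\partial_i\operatorname{div}\theta$, we have $\Gamma-\theta=\nabla\operatorname{div}(1-\Delta)^{-1}\theta$. □

**Lemma 2.5.** *Let $g$ be locally of class $C^{s+1}$, with positive definite Hessian on $\{\|y\|\le3R\}$. Then $\nabla g$ agrees on $\{\|y\|\le R\}$ with a member of $\mathcal G^s$.*

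*Proof.* Choose a smooth $\chi$ that equals $1$ for $\|y\|\le2R$ and vanishes for $\|y\|\ge3R$. Choose a smooth convex $q$ with $q=0$ on $[0,R]$ and $q''=1$ on $[3R/2,\infty)$. The Hessian of $q(\|y\|)$ is nonnegative everywhere and at least $I/4$ for $\|y\|\ge2R$. The gradient of $\chi g+Mq(\|y\|)$ therefore has the required properties for large $M$. □

For a mapping $G$ of class $C^s$ near $a\in H$, let $\operatorname{Rem}_aG(h)$ be $G(a+h)$ minus its Taylor polynomial of degree $m$ at $a$. Put $\nu=\min\{s-1,m+1-s\}\in(0,1)$.

**Lemma 2.6.** *Let $Y$ and $G$ be of class $C^s$ near $0$ and $Y(0)$, respectively. Uniformly for $a$ near $0$, with $a'=Y(a)$,*

$$\operatorname{Rem}_a(GY)(h)=DG(a')\operatorname{Rem}_aY(h)+\operatorname{Rem}_{a'}G(DY(a)h)+O(\|h\|^{s+\nu}). \tag{2.6}$$

*Proof.* Write $k=Y(a+h)-a'=P(h)+\operatorname{Rem}_aY(h)$ and $G(a'+k)=\Pi(k)+\operatorname{Rem}_{a'}G(k)$, where $P$ and $\Pi$ are polynomials.

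We have $k=DY(a)h+O(\|h\|^{1+\nu})$, and the derivative of $\operatorname{Rem}_{a'}G$ at a point $k'$ is $O(\|k'\|^{s-1})$. So replacing $k$ by $DY(a)h$ in this remainder costs $O(\|h\|^{s+\nu})$. Next,

$$\Pi(k)=\Pi(P(h))+DG(a')\operatorname{Rem}_aY(h)+O(\|h\|^{s+1}).$$

Finally, $\Pi\circ P$ differs from the Taylor polynomial of $GY$ by $O(\|h\|^{m+1})$. □

**Lemma 2.7** (see [20, §11] and [21]). *If $n$ is a power of $2$, then $\mathbb{RP}^n$ has no smooth embedding in $\mathbb R^{2n-1}$. If $k\ge1$ has $\alpha(k)$ ones in its binary expansion, then $\mathbb{RP}^{2(k+\alpha(k)-1)}$ has no immersion in $\mathbb R^{4k-2\alpha(k)}$.*

## 3. Main Results

We begin with the factorization. Its hypothesis is weaker than strong monotonicity.

**Theorem 3.1.** *Let $d\ge4$, let $s>1$ be a noninteger, and let $F\in\mathcal C^s$ act on $\mathbb R^d$. Suppose that all leading principal minors of $DF(x)$ are bounded below by a positive constant independent of $x$. This holds, in particular, if $F$ is strongly monotone. Then for every bounded $\Omega\subset\mathbb R^d$ there are $G_1,\dots,G_{2d-1}\in\mathcal G^s$ with*

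$$F=G_{2d-1}\circ\cdots\circ G_1\quad\text{on }\Omega. \tag{3.1}$$

*Consequently, on $\Omega$, a positive multiple of $F$ is a product of $2d-1$ proximal mappings of $\mathbb R^d$.*

*Proof.* Suppose that $F$ is strongly monotone with constant $c$. Each leading $k\times k$ block of $DF$ has symmetric part at least $cI$, so its singular values are at least $c$. The segment joining the block to $I$ consists of invertible matrices, so its determinant is at least $c^k$. This proves the assertion about the hypothesis.

For the last assertion, let $L_j$ be a Lipschitz constant of $G_j$, and put $c_j=L_1\cdots L_j$ and $c_0=1$. Each $x\mapsto G_j(c_{j-1}x)/c_j$ is a nonexpansive convex gradient, hence a proximal mapping. Their product is $F/c_{2d-1}$ on $\Omega$.

It remains to prove (3.1). Put $\ell=d-1$ and $N=\ell+d$.

*Step 1.* We construct symmetric positive definite matrices $R_0,\dots,R_N$, depending on $\varepsilon\in(0,1)$, with $R_0=R_N=I$. The matrices $E_j=R_jR_{j-1}$ will be symmetric positive definite, with the following properties:

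(E1) $E_1,\dots,E_\ell$ do not depend on $\varepsilon$;

(E2) for $1\le k\le d$, the matrix $E_{\ell+k}$ is diagonal, its $k$th diagonal entry is $1$, and its other entries tend to $0$ with $\varepsilon$;

(E3) there are $\eta,c>0$ such that, whenever $\|X_k-e_k\|\le\eta$ for all $k$,

$$\sum_{j=1}^{\ell}\langle E_j\xi,b\rangle^2+\sum_{k=1}^d\langle X_k,\xi\rangle^2\langle X_k,b\rangle^2\ge c\|\xi\|^2\|b\|^2. \tag{3.2}$$

Each minor is an analytic function on the connected group $SO(d)$ and is nonzero at some signed permutation matrix. Hence some orthogonal matrix has no zero minor. If $v_1,\dots,v_d$ are its columns, any $d$ of the $2d$ vectors $e_k,v_l$ are linearly independent.

Consider positive variables $q_1,\dots,q_{\ell-1}$, and put $q_0=q_\ell=1$. Since $\ell\ge3$, the $d$ monomials $1,q_0q_1,\dots,q_{\ell-1}q_\ell$ are distinct, hence linearly independent. Choose $d$ points $q^{(1)},\dots,q^{(d)}$ at which their evaluation matrix is invertible, and set

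$$R_jv_l=q_j^{(l)}v_l,\qquad 0\le j\le\ell.$$

Then $R_0=R_\ell=I$, and $I,E_1,\dots,E_\ell$ span the same space as the matrices $v_lv_l^T$.

Suppose that the left side of (3.2) vanishes with $X_k=e_k$. Then $\xi_kb_k=0$ for all $k$, so $\langle\xi,b\rangle=0$. It follows that $\langle v_l,\xi\rangle\langle v_l,b\rangle=0$ for all $l$. One of $\xi,b$ is thus orthogonal to at least $d$ of our $2d$ vectors, and so is zero. Compactness now gives (E3).

Since $d\ge4$, for each $i$ there are both odd and even indices $k\ne i$ in $\{1,\dots,d\}$. We can therefore choose exponents with

$$a_{ii}=0,\qquad a_{ki}>0\ \ (k\ne i),\qquad\sum_k(-1)^ka_{ki}=0.$$

Put $E_{\ell+k}=\operatorname{diag}(\varepsilon^{a_{k1}},\dots,\varepsilon^{a_{kd}})$ and $R_{\ell+k}=E_{\ell+k}R_{\ell+k-1}^{-1}$. Then (E2) holds and $R_N=I$.

We write $E_j^0=\lim_{\varepsilon\to0}E_j$. Thus $E_j^0=E_j$ for $j\le\ell$, and $E_{\ell+k}^0=e_ke_k^T$.

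*Step 2.* We normalize $F$ and split off a smooth part.

For a matrix $M$ with nonzero leading principal minors, let

$$X_k(M)=e_k+\sum_{i<k}c_{ik}e_i$$

be the unique vector of this form for which the first $k-1$ coordinates of $MX_k(M)$ vanish. For $M=DF(x)$, the $c_{ik}$ are bounded in $x$ by Cramer's rule. If $\Lambda=\operatorname{diag}(t^{-1},\dots,t^{-d})$, then

$$X_k(\Lambda M\Lambda)=e_k+\sum_{i<k}t^{i-k}c_{ik}e_i. \tag{3.3}$$

Since $N$ is odd, a factorization $\Lambda F\Lambda=G_N\cdots G_1$ on $\Lambda^{-1}\Omega$ gives

$$F=(\Lambda^{-1}G_N\Lambda^{-1})(\Lambda G_{N-1}\Lambda)\cdots(\Lambda^{-1}G_1\Lambda^{-1})\quad\text{on }\Omega.$$

Fixing a large $t$, we may therefore assume that $\|X_k(DF(x))-e_k\|\le\eta/2$ for all $x$ and $k$.

It also suffices to factor $F_\delta(x)=\delta^{-1}F(\delta x)$ on $\delta^{-1}\Omega$ for one $\delta\in(0,1)$. Let $\bar F$ be the convolution of $F_\delta$ with a fixed even, smooth, compactly supported probability density. We claim that

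$$\|F_\delta-\bar F\|_s\longrightarrow0\qquad(\delta\to0). \tag{3.4}$$

Indeed, the convolution reproduces affine mappings, and the oscillation of $DF_\delta$ on unit balls tends uniformly to zero. This handles the derivatives of orders $0$ and $1$. Moreover, $D^kF_\delta=O(\delta^{k-1})$ for $2\le k\le m$, and the Hölder seminorm of $D^mF_\delta$ is $O(\delta^{s-1})$. The same bounds hold for $\bar F$, which proves (3.4).

Call a bound *uniform* if it is independent of small $\delta$ and of $\varepsilon$. Each derivative of $\bar F$ of positive order is uniformly bounded. By (3.4), for small $\delta$, the leading principal minors of $D\bar F$ have a uniform positive lower bound, and the vector fields $X_k=X_k(D\bar F)$ satisfy $\|X_k-e_k\|\le\eta$.

*Step 3.* We factor $\bar F$ into mappings that change one coordinate at a time. Define

$$Y_j=I\quad(0\le j\le\ell),\qquad Y_{\ell+k}(x)=(\bar F_1(x),\dots,\bar F_k(x),x_{k+1},\dots,x_d). \tag{3.5}$$

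The determinant of $DY_{\ell+k}$ is the $k$th leading minor of $D\bar F$. By Lemma 2.1, each $Y_j$ is a diffeomorphism, and each derivative of positive order of $Y_j$ and $Y_j^{-1}$ is uniformly bounded.

Put $\Theta_j=Y_j\circ Y_{j-1}^{-1}$. For $j=\ell+k$, write $\hat e_j=e_k$ and $\sigma_k=\det DY_j/\det DY_{j-1}$. Then

$$\Theta_j(y)=y+u_j(y)\hat e_j,\qquad 1+\partial_ku_j=\sigma_k\circ Y_{j-1}^{-1}\ge c_* \tag{3.6}$$

for a smooth function $u_j$ and a uniform $c_*>0$. For $j\le\ell$ we have $\Theta_j=I$, and we put $u_j=0$ and $\hat e_j=0$.

For $j=\ell+k$, the definition of $X_k$ gives $DY_{j-1}X_k=e_k$, and hence $DY_jX_k=\sigma_ke_k$. The matrices

$$A_j=(DY_j)^{-1}E_j^0(DY_{j-1})^{-T}$$

are therefore

$$A_j=E_j\quad(j\le\ell),\qquad A_{\ell+k}=\sigma_k^{-1}X_kX_k^T. \tag{3.7}$$

By (E3), they satisfy the hypotheses of Lemma 2.3 with uniform constants.

*Step 4.* We perturb this chain to obtain one for $F_\delta$.

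Choose $R$ so that the ball $\{\|y\|\le R\}$ contains the closed $1$-neighbourhoods of all the sets $Y_j(\delta^{-1}\Omega)$. Let $\zeta$ be smooth, compactly supported, and equal to $1$ for $\|y\|\le3R$. For $j=\ell+k$, let

$$\mathcal I_jw(y)=\int_0^{y_k}w(y_1,\dots,y_{k-1},t,y_{k+1},\dots,y_d)\,dt,$$

and put $\mathcal I_j=0$ for $j\le\ell$. Then $E_j^0\nabla\mathcal I_jw=w\hat e_j$ for all $j$.

Our unknown $Z$ consists of vector fields $p_j,z_j\in C_b^s$ and functions $\psi_j\in C_b^{s+1}$ for $1\le j\le N$, together with functions $w_j\in C_b^{s+2}$ for $j>\ell$. We use the maximum of these norms. Put $z_0=0$, $w_j=0$ for $j\le\ell$, and

$$y_j=Y_j+z_j,\qquad h_j=\zeta\nabla\mathcal I_j(u_j+w_j).$$

We solve the following system on $\mathbb R^d$:

$$\begin{aligned}(DY_{j-1})^Tp_j+\Gamma(p_j,z_{j-1})&=\nabla\psi_j,\\ y_j&=\Theta_j(y_{j-1})+w_j(y_{j-1})\hat e_j+E_jp_j+(E_j-E_j^0)h_j(y_{j-1}),\\ z_N&=F_\delta-\bar F.\end{aligned} \tag{3.8}$$

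Since $Y_j=\Theta_j(Y_{j-1})$, this reads

$$\mathcal LZ=\mathcal N(Z)+\mathcal P(Z)+(0;0;F_\delta-\bar F),$$

where all components lie in $C_b^s$ and

$$\begin{aligned}\mathcal LZ&=\big((DY_{j-1})^Tp_j-\nabla\psi_j;\ \ z_j-D\Theta_j(Y_{j-1})z_{j-1}-w_j(Y_{j-1})\hat e_j-E_j^0p_j;\ \ z_N\big),\\ \mathcal N(Z)&=\big(-\Gamma(p_j,z_{j-1});\ \ \Theta_j(y_{j-1})-\Theta_j(Y_{j-1})-D\Theta_j(Y_{j-1})z_{j-1}+[w_j(y_{j-1})-w_j(Y_{j-1})]\hat e_j;\ \ 0\big),\\ \mathcal P(Z)&=\big(0;\ \ (E_j-E_j^0)[p_j+h_j(y_{j-1})];\ \ 0\big).\end{aligned}$$

We claim that $\mathcal L$ has a uniformly bounded linear right inverse $\mathcal R$. Consider the equation $\mathcal LZ=(a_j;b_j;g)$. Its first two components determine $p_j$ and $z_j$ recursively from $\psi$ and $w$. Because $D\Theta_j(Y_{j-1})=DY_j(DY_{j-1})^{-1}$, its last component then becomes

$$\sum_{j=1}^NA_j\nabla\psi_j+\sum_{k=1}^d\sigma_k^{-1}(w_{\ell+k}\circ Y_{\ell+k-1})X_k=(DY_N)^{-1}g-\sum_{j=1}^N\big(A_ja_j+(DY_j)^{-1}b_j\big). \tag{3.9}$$

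Apply Lemma 2.3 to the right side. This gives $\psi$ and a remainder $h\in C_b^{s+2}$. The matrix $[X_1,\dots,X_d]$ is triangular with unit diagonal and has uniformly bounded derivatives. Expanding $h$ in this frame determines the $w_j$, with uniform bounds in $C_b^{s+2}$ by Lemma 2.1. This proves the claim.

Next, $\mathcal N(0)=0$, and on the ball $\|Z\|\le\rho\le1$ the mapping $\mathcal N$ has Lipschitz constant at most $K\rho$, with $K$ uniform. For the first component this follows from Lemma 2.4. For the others, omit indices and put $z^t=(1-t)z'+tz$. The differences to be estimated are

$$\int_0^1[D\Theta(Y+z^t)-D\Theta(Y)](z-z')\,dt$$

and

$$[w(Y+z)-w(Y+z')]+[(w-w')(Y+z')-(w-w')(Y)].$$

By (2.2), both have norm at most $K\rho\|Z-Z'\|$.

Finally, fix $\delta$ and $\zeta$. The affine mapping $w_j\mapsto h_j$ is continuous from $C_b^{s+2}$ to $C_b^{s+1}$. By Lemma 2.1 and (2.2), $Z\mapsto p_j+h_j(y_{j-1})$ is therefore bounded and Lipschitz on the unit ball. Hence both the supremum and the Lipschitz constant of $\mathcal P$ on that ball tend to zero with $\varepsilon$.

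We now choose the parameters in order.

1. Take a uniform $\rho$ so small that $\mathcal R\mathcal N$ has Lipschitz constant at most $1/4$ on the $\rho$-ball, and that the uniform smallness requirements in Step 5 hold.
2. By (3.4), fix $\delta$ with $\|\mathcal R(0;0;F_\delta-\bar F)\|\le\rho/4$. This fixes $R$ and $\zeta$.
3. Take $\varepsilon$ so small that $\mathcal R\mathcal P$ is bounded by $\rho/4$ and has Lipschitz constant at most $1/4$ on the $\rho$-ball.

The mapping $Z\mapsto\mathcal R(\mathcal N(Z)+\mathcal P(Z)+(0;0;F_\delta-\bar F))$ is then a contraction of the $\rho$-ball into itself. Thus (3.8) has a solution with $\|Z\|\le\rho$ for every sufficiently small $\varepsilon$.

*Step 5.* We recover the convex functions.

For small uniform $\rho$, the matrices $(Dy_j)^{-1}$ are uniformly bounded. So the $y_j$ are diffeomorphisms with inverses in $\mathcal C^s$. The first equation of (3.8) and Lemma 2.4 give $(Dy_{j-1})^Tp_j=\nabla\vartheta_j$ for a $C^1$ function $\vartheta_j$. The function $\varphi_j=\vartheta_j\circ y_{j-1}^{-1}$ therefore satisfies

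$$\nabla\varphi_j=p_j\circ y_{j-1}^{-1}\in C_b^s,\qquad\sup\|\nabla^2\varphi_j\|\le K\rho, \tag{3.10}$$

with $K$ uniform. Define

$$g_j(y)=\tfrac12\langle E_j^{-1}y,y\rangle+\varphi_j(y)+\mathcal I_j(u_j+w_j)(y). \tag{3.11}$$

For $x\in\delta^{-1}\Omega$ we have $\|y_{j-1}(x)\|\le R$, so $\zeta(y_{j-1}(x))=1$. The second equation of (3.8) then says that

$$y_j(x)=E_j\nabla g_j(y_{j-1}(x)). \tag{3.12}$$

We check that $\nabla^2g_j$ is positive definite for $\|y\|\le3R$. For $j\le\ell$, this follows from (E1) and (3.10) when $\rho$ is small.

Let $j=\ell+k$. By (3.6), for small uniform $\rho$, the $(k,k)$ entry of the Hessian is

$$1+\partial_ku_j+\partial_kw_j+\partial_k^2\varphi_j\ge c_*/2.$$

On this ball, the entries of $\nabla^2g_j-E_j^{-1}$ are bounded independently of $\varepsilon$. The diagonal entries of $E_j^{-1}$ other than the $k$th tend to infinity as $\varepsilon\to0$. The Schur complement of the $(k,k)$ entry is thus positive definite for small $\varepsilon$, and so is the Hessian.

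Fix such an $\varepsilon$. By Lemma 2.5, we may modify $g_j$ outside $\{\|y\|\le R\}$ so that $\nabla g_j\in\mathcal G^s$, without affecting (3.12). Put

$$G_j=\nabla(g_j\circ R_{j-1})\in\mathcal G^s.$$

Since $E_j=R_jR_{j-1}$, equation (3.12) becomes $R_j^{-1}y_j=G_j(R_{j-1}^{-1}y_{j-1})$. Now $R_0=R_N=I$, $y_0=I$ and $y_N=F_\delta$. Hence $F_\delta=G_N\cdots G_1$ on $\delta^{-1}\Omega$, and the theorem follows from Step 2. □

*Remark 3.2.* For $d=2,3$, the conclusion holds with seven factors. Take $\ell=3$ in Step 1, choosing $d$ points at which the four monomials have rank $d$, and take $a_{ki}=1$ for $k\ne i$. Then $R_{\ell+d}$ is a positive diagonal matrix, which we append as a last factor. For $d=2$, append also the identity, so that the number of factors in Step 2 is odd. The rest of the proof is unchanged.

The next theorem shows that the ellipticity used above is forced on every factorization of one particular resolvent.

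**Theorem 3.3.** *Let $H\neq\{0\}$ be a separable real Hilbert space and let $s>1$ be a noninteger. There is a strongly monotone $T\in\mathcal C^s$ with the following properties.*

*(i) $T$ is the resolvent $T_1$ of a bifunction $\Phi(x,y)=\langle Bx,y-x\rangle$ on $H\times H$, where $B\in\mathcal C^s$ is monotone.*

*(ii) If $T=G_N\cdots G_1$ near $0$, where the $G_j$ are gradients of convex functions and are locally of class $C^s$, then $H$ has finite dimension $d$, and $\mathbb{RP}^{d-1}$ embeds smoothly in $\mathbb R^{N-1}$.*

*Proof. Step 1.* We construct $T$.

Choose pairs of unit vectors $(\xi_n,b_n)$ having every pair of unit vectors as a subsequential limit. Fix a unit vector $e$, and put $a_n=2^{-n}e$ and $\lambda_n=4^{n+1}$. Let $\chi(x)$ be a smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Define

$$v_n(x)=\lambda_n^{-s}\chi(2^{n+2}(x-a_n))\cos(\lambda_n\langle\xi_n,x-a_n\rangle)\,b_n,\qquad v=\sum_{n\ge1}v_n. \tag{3.13}$$

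We have $\|D^kv_n\|\le K\lambda_n^{k-s}$ for $k\le m+1$. So the series converges uniformly with $m$ derivatives, and the norms $\|v_n\|_s$ are bounded. The supports are disjoint, so at most two terms contribute to any Hölder quotient. Hence $v\in C_b^s$, and $Dv(0)=0$.

Choose $\tau>0$ with $\tau\sup\|Dv\|\le1/4$, and put $T=\frac12I+\tau v$. This mapping is strongly monotone and has an inverse in $\mathcal C^s$. It is firmly nonexpansive because $2T-I$ is nonexpansive. Thus $B=T^{-1}-I$ is monotone, and (i) holds.

*Step 2.* We linearize a factorization $T=G_N\cdots G_1$ at the points $a_n$.

Write $G_j=\nabla g_j$ and $Q_j(a)=D(G_j\cdots G_1)(a)$, with $Q_0=I$. The Hessians $P_j=DG_j(G_{j-1}\cdots G_1(0))$ are self-adjoint and nonnegative, and $P_N\cdots P_1=I/2$. A self-adjoint operator with a left inverse is invertible, so $P_1,P_2,\dots$ are invertible in turn. For $a$ near $0$, put

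$$A_j(a)=Q_N(a)Q_j(a)^{-1}(Q_{j-1}(a)^*)^{-1}.$$

These operators are norm continuous in $a$, and

$$A_j:=A_j(0)=\tfrac12\big(Q_{j-1}(0)^*P_jQ_{j-1}(0)\big)^{-1}$$

is self-adjoint and positive definite.

Let $r_{j,n}$ be the Taylor remainder of order $m+1$ of $g_j$ at $G_{j-1}\cdots G_1(a_n)$, and set

$$\phi_{j,n}(x)=\lambda_n^{s+1}r_{j,n}(Q_{j-1}(a_n)x/\lambda_n).$$

For large $n$, on a ball about $0$ of radius proportional to $\lambda_n$, we have $\|\nabla\phi_{j,n}(x)\|\le K\|x\|^s$. On the same ball, the $(s-m)$-Hölder seminorm of $D^{m+1}\phi_{j,n}$ is at most $K$. Here $K$ does not depend on $n$.

Iterating Lemma 2.6, and using $A_j(a_n)\to A_j$, we obtain

$$\lambda_n^s\operatorname{Rem}_{a_n}T(x/\lambda_n)=\sum_{j=1}^NA_j\nabla\phi_{j,n}(x)+o(1) \tag{3.14}$$

uniformly on bounded sets. By (3.13), for $\|x\|\le2^{n-1}$ the left side equals $\tau\cos\langle\xi_n,x\rangle\,b_n$ minus a polynomial of degree at most $m$.

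*Step 3.* We claim that

$$\langle A_j\xi,b\rangle=0\ \text{ for all }j\quad\Longrightarrow\quad\xi=0\ \text{ or }\ b=0. \tag{3.15}$$

Suppose instead that unit vectors $\xi,b$ satisfy the left side. Pass to a subsequence along which $(\xi_n,b_n)\to(\xi,b)$. Let $\mathcal D$ be the $(m+2)$th power of the difference operator $h\mapsto h(\cdot+\pi\xi)-h$. Take the inner product of (3.14) with $b$ and apply $\mathcal D$, which annihilates the polynomial. This gives

$$(-2)^{m+2}\tau\cos\langle\xi,x\rangle=\sum_{j=1}^N\langle A_jb,\nabla\mathcal D\phi_{j,n}(x)\rangle+o(1), \tag{3.16}$$

uniformly on bounded sets. By the Hölder bound, on any fixed bounded set and for large $n$, we have $|\mathcal D\phi_{j,n}|\le K'$. The constant $K'$ is independent of $n$ and of the set.

The nonzero finite-dimensional space $V=\operatorname{span}\{A_1b,\dots,A_Nb\}$ is orthogonal to $\xi$. Average (3.16) over the ball of radius $R$ about $0$ in $V$. The cosine equals $1$ there. By the divergence theorem, the average of the sum is at most $K''/R$ in absolute value, with $K''$ independent of $n$ and $R$. Letting $n\to\infty$ and then $R\to\infty$ gives $\tau=0$, a contradiction. This proves (3.15).

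*Step 4.* We deduce (ii).

By (3.15), the vectors $A_1\xi,\dots,A_N\xi$ span $H$ for every $\xi\ne0$. Hence $d=\dim H\le N$.

Following Hopf [16], consider the mapping $\xi\mapsto(\langle A_j\xi,\xi\rangle)_{j=2}^N$ on the ellipsoid $\langle A_1\xi,\xi\rangle=1$. If $\xi$ and $\xi'$ have the same image, then $\langle A_j(\xi-\xi'),\xi+\xi'\rangle=0$ for all $j$, so $\xi'=\pm\xi$. A tangent vector $b$ in the kernel of the differential satisfies $\langle A_j\xi,b\rangle=0$ for all $j$, so $b=0$. The mapping therefore induces a smooth embedding of $\mathbb{RP}^{d-1}$ in $\mathbb R^{N-1}$. □

We now draw the consequences for the problems in Section 1.

**Corollary 3.4.** *Let $d\ge4$ and let $s>1$ be a noninteger. Let $\Phi:\mathbb R^d\times\mathbb R^d\to\mathbb R$ satisfy (1.1) and be convex and differentiable in its second variable. Assume that $B_\Phi(x)=\nabla_y\Phi(x,y)|_{y=x}$ belongs to $\mathcal C^s$. For every $r>0$ and bounded $\Omega$, there are functions $f_1,\dots,f_{2d-1}$ with $\nabla f_j\in\mathcal G^s$ such that the recursion*

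$$x_0=x,\qquad x_j=\operatorname*{argmin}_{y\in\mathbb R^d}\{f_j(y)-\langle x_{j-1},y\rangle\} \tag{3.17}$$

*gives $x_{2d-1}=T_rx$ for all $x\in\Omega$.*

*If $N$ such functions suffice for all these $\Phi$, $r$ and $\Omega$, then $N\ge2d-6\lceil\log_2d\rceil$, and $N\ge2d-1$ when $d-1$ is a power of two. The bounds (1.6) also hold.*

*Proof.* Convexity gives $\Phi(x,y)\ge\langle B_\Phi x,y-x\rangle$, so $B_\Phi$ is monotone by (1.1). Condition (1.2) says that its left side, a convex function of $y$, is minimized at $y=z$. Hence $T_r=(I+rB_\Phi)^{-1}$.

As the inverse of a Lipschitz strongly monotone mapping, $T_r$ is strongly monotone. It belongs to $\mathcal C^s$ by Lemma 2.1. The $j$th step of (3.17) is $(\nabla f_j)^{-1}$, and $\mathcal G^s$ is closed under inversion by convex conjugacy and Lemma 2.1. So Theorem 3.1 gives the first assertion.

For the lower bounds, Theorem 3.3 embeds $\mathbb{RP}^{d-1}$ in $\mathbb R^{N-1}$. If $d-1$ is a power of two, Lemma 2.7 gives $N-1\ge2(d-1)$.

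In general, put $L=\lceil\log_2d\rceil$. We may assume that $d>3L$. Let $k=\lfloor(d-1)/2\rfloor-L+1$, so that $k\ge d/2-L>0$. Then $\alpha(k)\le L$ and $2(k+\alpha(k)-1)\le d-1$. Lemma 2.7 yields

$$N-1>4k-2\alpha(k)\ge2d-6L.$$

Since the mapping in Theorem 3.3 is strongly monotone, the same argument proves (1.6). □

**Corollary 3.5.** *Let $C=H=\mathbb R^d$ with $d\ge4$, let $s>1$ be a noninteger, and suppose that all $S_i$ belong to $\mathcal C^s$. On every bounded set, each of the following is a positive multiple of a product of $2d-1$ proximal mappings:*

*(i) $W_n$, for any $n$, provided that $t_1<1/2$;*

*(ii) $W=\lim_nW_n$, provided that $t_1<1/2$, $\sup_it_i<1$, $\sup_i\|DS_i'\|_{s-1}<\infty$, and the $S_i$ have a common fixed point;*

*(iii) the whole step $x_n\mapsto x_{n+1}$ of (1.4), provided that $f,B\in\mathcal C^s$, $\Phi$ is as in Corollary 3.4, and $2\beta_n-1>\varepsilon_n(\gamma+\|A\|)$.*

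*Proof.* The mappings in (i) and (iii) belong to $\mathcal C^s$. The mapping $W_n$ is $(1-t_1)I$ plus $t_1$ times a nonexpansive mapping, so it is strongly monotone with constant $1-2t_1$. In (iii), $x_n\mapsto K_n$ is nonexpansive, so the step is strongly monotone with constant $2\beta_n-1-\varepsilon_n(\gamma+\|A\|)$.

In (ii), the pointwise limit exists by [4] and is strongly monotone. Put $b=\sup_it_i$. Since $S_i'$ and $U_{n,i}$ are nonexpansive, the chain rule gives, successively for $2\le k\le m$,

$$\sup\|D^kU_{n,i}\|\le b\sup\|D^kU_{n,i+1}\|+K_k,$$

with $K_k$ independent of $n$ and $i$. An inequality of the same form then holds for the Hölder seminorm of $D^mU_{n,i}$. Thus $\sup_n\|DW_n\|_{s-1}<\infty$, and $W\in\mathcal C^s$ by the Arzelà–Ascoli theorem.

Theorem 3.1 applies in all three cases. □

If the number of factors is not prescribed, monotonicity can be dropped.

**Corollary 3.6.** *Let $d\ge2$, let $s>1$ be a noninteger, and let $U\subset\mathbb R^d$ be open and convex. Let $T:U\to\mathbb R^d$ be locally of class $C^s$, with invertible derivative everywhere. The following are equivalent:*

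*(i) $T$ is injective and $\det DT>0$;*

*(ii) on every compact subset of $U$, $T$ is a finite product of members of $\mathcal G^s$;*

*(iii) on every compact subset of $U$, a positive multiple of $T$ is a finite product of proximal mappings of $\mathbb R^d$.*

*Proof.* Assume (i). Translations belong to $\mathcal G^s$, so we may suppose that $0\in U$ and $T(0)=0$. Put $T^t(x)=T(tx)/t$ for $0<t\le1$, and $T^0=DT(0)$. Each $T^t$ is a diffeomorphism of $U$ onto its image.

Let $\Omega\subset U$ be compact, and choose $\chi\in C_c^\infty(U)$ equal to $1$ on $\Omega$. On $\operatorname{supp}\chi$, the path $t\mapsto T^t$ is continuous in $C^1$, and the matrices $(DT^t)^{-1}$ are bounded. Hence, whenever $|t-t'|$ is small enough, the mapping

$$y\longmapsto y+[\chi(T^{t'}-T^t)]((T^t)^{-1}y),$$

extended by the identity, belongs to $\mathcal C^s$ and has derivative within $1/2$ of $I$. It is strongly monotone and sends $T^tx$ to $T^{t'}x$ for $x\in\Omega$. Partition $[0,1]$ finely, apply Theorem 3.1 or Remark 3.2 to each such mapping, and apply (1.5) to $T^0$. This gives (ii).

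The rescaling at the start of the proof of Theorem 3.1 shows that (ii) implies (iii).

Assume (iii). Replacing each proximal factor $J$ by $(1-t)J+tI$ and letting $t\downarrow0$ shows that, on each compact set, $T$ is a uniform limit of orientation-preserving homeomorphisms of $\mathbb R^d$. Its Brouwer degree on a relatively compact open subset of $U$ is therefore $0$ or $1$ whenever it is defined. A point with $\det DT<0$ would give degree $-1$ on a small ball. Two distinct points with the same image would then give degree $2$ on a union of two small balls. This proves (i). □

*Remark 3.7.* With differentiable proximal factors, the positive scalar cannot be omitted. Let $M$ be $\cos\theta$ times a plane rotation through $\theta$, extended by the identity. This is the resolvent of a skew matrix. If $M=P_N\cdots P_1$ with symmetric $0<P_j\le I$, then

$$\sin\theta=\|I-M\|\le\sum_j\|I-P_j\|\le-\sum_j\log\det P_j=-\log\cos^2\theta,$$

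which is false for small $\theta>0$.

*Remark 3.8.* The lower bounds concern factors as smooth as the mapping itself. We make no claim about the least number of merely Lipschitz factors, or about integer $s$. The factors in Theorem 3.1 depend on the bounded set, and the theorem does not bound the cost of evaluating them.
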